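\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{frontmatter}

\title{Limits of approximating the inverse of a balanced symmetric matrix
by polynomial and rational formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an $n\times n$ balanced symmetric matrix $T$ with off-diagonal elements in
$[m,M]$, $0<m<M$, Yan and Xu approximated $T^{-1}$ elementwise to order $1/n^2$
using only the diagonal of $T$. We determine how much is gained by allowing
polynomials of degree $k$ in the off-diagonal elements, with coefficients
depending arbitrarily on the diagonal. For $n\ge4$ and $k<n$, the least
worst-case error is, within absolute constant factors,
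\[
\frac{1}{mn^2}\min\Big\{n,\ \frac{\rho^{k+1}}{(1-\rho^{k+1})^2}\Big\},
\qquad \rho=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}.
\]
For quotients of such polynomials, with $m,M$ fixed and $n\ge 8(k+1)$, it is
$n^{-2}(k+1)^{-k/2}e^{O(k+1)}$. Thus no formula of bounded degree improves the
order $1/n^2$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
When the inverse of a large matrix has no usable closed form, one replaces it
by a simple formula, and one would like to know what a longer formula could
achieve. In this paper, we study this question for the class
$\cL=\cL_n(m,M)$ of $n\times n$ matrices $T=(t_{i,j})$ with
\begin{equation}\label{class}
m\le t_{i,j}=t_{j,i}\le M\quad(i\ne j)
\qquad\mbox{and}\qquad t_{i,i}=\sum_{j\ne i}t_{i,j}.
\end{equation}
Throughout, $n\ge4$, $0<m<M$, $\kappa=M/m$, and $\|\cdot\|$ denotes the largest
absolute value of an element of a matrix or vector.

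Yan and Xu \cite{YX} approximated $T^{-1}$ by
$S=(\delta_{i,j}/t_{i,i}-1/t_{..})$, where $t_{..}=\sum_i t_{i,i}$, and proved
that $\|T^{-1}-S\|=O(\kappa^2/(mn^2))$. Simons and Yao \cite{SY} had treated
negative off-diagonal elements, and Yan \cite{Yan} treated the diagonally
dominant case. Both \cite{YX} and \cite{Yan} suggest that the order $1/n^2$ is
optimal for their approximations, and note a gap in the dependence on $m$ and
$M$. Since $T^{-1}-S=T^{-1}(I-TS)$ and $\|I-TS\|\le2\kappa/n$, the inequality of
Hillar, Lin and Wibisono \cite{HLW}, stated in \eqref{hlw} below, reduces
$\kappa^2$ to $\kappa$. All these results concern a particular approximation.
Polynomials in the matrix itself are another classical source of approximate
inverses \cite{Embree,KVZ}, and there are sharp lower bounds for solving linear
systems in terms of the condition number \cite{DEM}. They do not determine the
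elementwise error under the constraints \eqref{class}.

We consider all formulas of a given degree at once. Let $D$ be the diagonal part
of $T$. A \emph{polynomial formula of degree $k$} is a matrix $\hat S(T)$ whose
elements are real polynomials of total degree at most $k$ in the off-diagonal
elements of $T$. The coefficients may differ from element to element, and may be
arbitrary functions of $n,m,M$ and $D$. In a \emph{rational formula of degree
$k$}, each element is a quotient of two such polynomials, with a denominator
that does not vanish on $\cL$. Thus $S$ has degree $0$. Truncated Neumann series
and expressions with Hadamard products and traces are polynomial formulas, and
Sherman--Morrison corrections lead to rational ones. Define
\[
E_k=\inf_{\hat S}\ \sup_{T\in\cL}\|T^{-1}-\hat S(T)\|,
\]
where $\hat S$ runs over polynomial formulas of degree $k$, and define $R_k$ in
the same way with rational formulas.

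In Section 2 we find $E_k$ within absolute constant factors for all $m,M,n$ and
$k<n$. When $4\le\kappa\le n$, the result reads
\begin{equation}\label{regimes}
E_k\asymp\frac{M}{m^2n^2(k+1)^2}\quad\mbox{if } k+1\le\sqrt\kappa,
\qquad
E_k\asymp\frac{\rho^{k}}{mn^2}\quad\mbox{if }\sqrt\kappa\le k+1\le n,
\end{equation}
where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Here the usual Chebyshev estimate,
applied after a diagonal approximation, gives $\kappa\rho^k/(mn^2)$, which is too
large by a factor of order $\min\{(k+1)^2,\kappa\}$. In Section 3 we show that,
for fixed $m$ and $M$, division accelerates the decay in $k$ to the rate of
Fredholm's determinant series and no further, up to a factor $e^{O(k+1)}$ and for
$n\ge8(k+1)$.

\section{Sharp bounds on the error of polynomial formulas}
Let $K=k+1$ and $\theta=\log(1/\rho)$, and define
\[
\Phi_K=\frac{4\rho^K}{(1-\rho^K)^2}=\frac1{\sinh^2(K\theta/2)}.
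\]
Note that $\Phi_1=\kappa-1$ and, by the convexity of $\sinh$ on $[0,\infty)$,
\begin{equation}\label{phi}
4\rho^K\le\Phi_K\le(\kappa-1)/K^2 .
\end{equation}
We write $|x|$ for the Euclidean length of a vector, $\one_U$ for the indicator
vector of a set $U$, $J$ for the matrix of ones, and $C_h$ for the Chebyshev
polynomial, $C_h(\cos\omega)=\cos h\omega$. Let $Q=(n-2)I+J$. Since
$x^\top Tx=\sum_{i<j}t_{i,j}(x_i+x_j)^2$, we have, in the Loewner order,
\begin{equation}\label{loewner}
m(n-2)I\preceq mQ\preceq T\preceq MQ,\qquad T\preceq 2D.
\end{equation}
By \cite[Theorem 1.1]{HLW}, every $T\in\cL$ satisfies
\begin{equation}\label{hlw}
\max_i\sum_j|(T^{-1})_{i,j}|\le\frac{3n-4}{2m(n-1)(n-2)}\le\frac3{mn}.
\end{equation}
For each diagonal $D$ that occurs in $\cL$, fix one matrix $T_0\in\cL$ with this
diagonal. Then $T_0^{-1}$ is a formula of degree $0$. Let $X=T_0^{-1}(T-T_0)$. By
\eqref{hlw},
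\begin{equation}\label{X}
\|X\|\le\frac{3(\kappa-1)}n,\qquad
\|T^{-1}-T_0^{-1}\|=\|XT^{-1}\|\le\frac{9(\kappa-1)}{mn^2}.
\end{equation}

\begin{theorem}\label{poly}
For $0\le k<n$,
\[
\frac1{160}\cdot\frac{\min\{n,\Phi_K\}}{mn^2}\le E_k\le
2000\cdot\frac{\min\{n,\Phi_K\}}{mn^2}.
\]
\end{theorem}

\begin{proof}
Steps 1 and 2 give the lower bound, and Steps 3 to 5 give the upper bound.

\medskip\noindent\emph{Step 1: a segment of matrices with a common diagonal.}
Let $U_+$ and $U_-$ be disjoint sets of $u$ indices each, where $2\le u\le n/2$.
For $0\le s\le M-m$, define $T\in\cL$ by its off-diagonal elements
\[
t_{i,j}=\begin{cases}
m+s,& i,j\in U_+\mbox{ or } i,j\in U_-,\\
M-(u-1)s/u,&\mbox{one of $i,j$ is in $U_+$ and the other is in $U_-$},\\
m,&\mbox{otherwise}.
\end{cases}
\]
The diagonal does not depend on $s$. The vector $\psi=\one_{U_+}-\one_{U_-}$
satisfies $T\psi=x\psi$ with $x=(n-2)m+2(u-1)s$. As $s$ varies, $x$ runs over
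$[a,b]$, where
\[
a=(n-2)m,\qquad b=(1+y)a,\qquad y=\frac{2(u-1)}{n-2}(\kappa-1).
\]
Let $\hat S$ be a polynomial formula of degree $k$, and let $i\in U_+$. Then
$(\hat S\psi)_i$ is a polynomial of degree at most $k$ in $x$, and it differs
from $1/x$ by at most $2u\|T^{-1}-\hat S\|$. By a theorem of Chebyshev (see
\cite[Section 2]{KVZ}), the least uniform error of such a polynomial on $[a,b]$
is $\frac{b-a}{2ab}\rho_y^k$, where
\[
\rho_y=\frac{\sqrt{1+y}-1}{\sqrt{1+y}+1}=\frac{y}{(\sqrt{1+y}+1)^2}
=\exp(-2\arsinh y^{-1/2}).
\]
Since $(b-a)/b=4\rho_y/(1+\rho_y)^2\ge\rho_y$, it follows that
\begin{equation}\label{low}
E_k\ge\frac{\rho_y^K}{4umn}.
\end{equation}

\medskip\noindent\emph{Step 2: the choice of $u$.} There are two cases.

Case I: $\kappa-1\le K^2$. Take $u=\lfloor n/2\rfloor$. Then $y=t(\kappa-1)$,
where $t=1$ for even $n$ and $t=1-1/(n-2)$ for odd $n$. We have
$\rho_y\ge t\rho$ and $t^K\ge t^n\ge(2/3)^5>1/8$. By the concavity of $\arsinh$,
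\[
\rho^K\le\exp(-2K\arsinh(1/K))\le\exp(-2\arsinh1)=(1+\sqrt2)^{-2},
\]
so that $\Phi_K\le6\rho^K$. Hence \eqref{low} gives
$mn^2E_k\ge\rho^K/16\ge\Phi_K/96$.

Case II: $z:=K^2/(\kappa-1)<1$. Take $u=1+\lceil z(n-2)/4\rceil$. Then
$2\le u\le n/2$ and $4u\le9\max\{1,zn\}$. Also $y\ge K^2/2$, so that
$\rho_y^K\ge e^{-2K/\sqrt y}\ge e^{-2\sqrt2}>1/17$. Hence \eqref{low} gives
$mn^2E_k\ge\min\{n,1/z\}/153$, and $1/z\ge\Phi_K$ by \eqref{phi}.

\medskip\noindent\emph{Step 3: the contribution of small eigenvalues.}
Let $T\in\cL$ and $N=D^{-1}T$. By \eqref{loewner} and $D\preceq M(n-1)I$, the
eigenvalues $\lambda_r$ of $N$ lie in $[1/(2\kappa),2]$. Choose eigenvectors with
$\phi_r^\top T\phi_s=\delta_{r,s}$, so that $T^{-1}=\sum_r\phi_r\phi_r^\top$. We
will show that, for all $i$ and all $\lambda>0$,
\begin{equation}\label{spectral}
\nu_i(\lambda):=\sum_{\lambda_r\le\lambda}(1-\lambda_r)^2\phi_r(i)^2
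\le5\Lambda\lambda,\qquad \Lambda:=\frac{\kappa}{m(n-1)(n-2)}.
\end{equation}
Let $p^\top$ be the $i$th row of $N-I$. Its elements are nonnegative, sum to $1$,
and are at most $\kappa/(n-1)$. Thus
$\nu_i(\lambda)\le p^\top T^{-1}p\le|p|^2/(m(n-2))\le\Lambda$, which proves
\eqref{spectral} for $\lambda\ge1/5$.

Now let $\lambda<1/5$, and let $\mathcal H$ be the span of the $\phi_r$ with
$\lambda_r\le\lambda$. We may assume that $\mathcal H\ne\{0\}$, and then
$\kappa\lambda\ge1/2$. By the Cauchy--Schwarz inequality,
\[
\Gamma:=\max_{0\ne x\in\mathcal H}\frac{\|x\|^2}{x^\top Tx}
=\max_j\sum_{\lambda_r\le\lambda}\phi_r(j)^2\ \ge\ \nu_i(\lambda).
\]
Take a maximizer $x$, scaled so that $\|x\|=1$ and $x_\alpha=-1$ for some
$\alpha$. Since $Nx\in\mathcal H$,
\[
\|Nx\|^2\le\Gamma\,(Nx)^\top T(Nx)\le\Gamma\lambda^2x^\top Tx=\lambda^2 .
\]
Put $c=1-\lambda$. The inequality $(Nx)_\alpha\ge-\lambda$ says that
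$\sum_{j\ne\alpha}t_{\alpha,j}(x_j-c)\ge0$. Since $m\le t_{\alpha,j}\le M$, it
implies
\begin{equation}\label{row}
\sum_{j\ne\alpha}\big[(x_j-c)+(\kappa-1)\max\{x_j-c,0\}\big]\ge0 .
\end{equation}
For $|v|\le1$ we have $\max\{v-c,0\}\le\lambda v^2$, because
$\lambda v^2-v+c=(1-v)(1-\lambda-\lambda v)\ge0$. We also have
\[
v-c\le\frac{v^2}{2c}-\frac c2\le\Big(\frac12+\lambda\Big)v^2-\frac25 .
\]
Substituting both inequalities into \eqref{row} gives
\[
\tfrac25(n-1)\le(\tfrac12+\kappa\lambda)|x|^2\le2\kappa\lambda|x|^2 .
\]
Therefore $1/\Gamma=x^\top Tx\ge m(n-2)|x|^2\ge1/(5\Lambda\lambda)$, which proves
\eqref{spectral}.

\medskip\noindent\emph{Step 4: construction of the formula.}
Let $1\le\ell\le K/2$, let $B$ be a symmetric polynomial formula of degree
$\ell-1$, and put $G=I-BT$. Suppose that the diagonal elements of
$GT^{-1}G^\top$ are at most $\eta$ for all $T\in\cL$. We claim that
\begin{equation}\label{compose}
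E_k\le\eta\min\{1,2\rho^{K-2\ell}\}.
\end{equation}
Let $h=K-2\ell$ and
$g(x)=C_h\big(\frac{M+m-2x}{M-m}\big)/C_h\big(\frac{M+m}{M-m}\big)$. Then
$g(0)=1$ and $|g|\le2/(\rho^h+\rho^{-h})\le\min\{1,2\rho^h\}$ on $[m,M]$. Define
\[
\hat S=\big[I-G\,g(Q^{-1}T)\,G\big]T^{-1}.
\]
The identity $(I-B_1T)(I-B_2T)=I-(B_1+B_2-B_1TB_2)T$ shows that $\hat S$ is a
polynomial formula of degree $2\ell+h-1=k$. Since $GT^{-1}=T^{-1}G^\top$,
\[
T^{-1}-\hat S=(GT^{-1/2})\,g(T^{1/2}Q^{-1}T^{1/2})\,(GT^{-1/2})^\top .
\]
The rows of $GT^{-1/2}$ have length at most $\sqrt\eta$, and the symmetric matrix
$T^{1/2}Q^{-1}T^{1/2}$ has its spectrum in $[m,M]$ by \eqref{loewner}. This
proves \eqref{compose}.

We use two choices of $G$. The first is $G=I-T_0^{-1}T=-X$, with $\ell=1$. By
\eqref{loewner} and \eqref{X}, we may take
\begin{equation}\label{eta1}
\eta=18(\kappa-1)^2/(mn^2).
\end{equation}
The second is $G=(I-N)f(N)$, where
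$f(\lambda)=[1-C_\ell(1-\lambda)]/(\ell^2\lambda)$ is the Fej\'er polynomial. It
has degree $\ell-1$ and satisfies $f(0)=1$ and
$0\le f(\lambda)\le\min\{1,2/(\ell^2\lambda)\}$ on $(0,2]$. Here $B=q(N)D^{-1}$
for a polynomial $q$ of degree $\ell-1$, so $B$ is symmetric. If
$f(\lambda_r)^2>v>0$, then $v<1$ and $\lambda_r\le2/(\ell^2\sqrt v)$. Thus
\eqref{spectral} gives
\[
(GT^{-1}G^\top)_{i,i}=\sum_r f(\lambda_r)^2(1-\lambda_r)^2\phi_r(i)^2
\le\int_0^1\nu_i\Big(\frac2{\ell^2\sqrt v}\Big)dv\le\frac{20\Lambda}{\ell^2}.
\]
Since $\Lambda\le8\kappa/(3mn^2)$, we may take
\begin{equation}\label{eta2}
\eta=54\kappa/(\ell^2mn^2).
\end{equation}

\medskip\noindent\emph{Step 5: the choice of $\ell$.}
The formula $\hat S=0$ gives $mn^2E_k\le3n$ by \eqref{hlw}. It remains to show
that $mn^2E_k\le2000\Phi_K$. For $K=1$ this follows from \eqref{X}, so let
$K\ge2$.

If $\kappa\le4$, then $\kappa-1=(\sqrt\kappa+1)^2\rho\le9\rho$, and
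\eqref{compose} and \eqref{eta1} give $mn^2E_k\le36\cdot81\rho^K\le729\Phi_K$.

If $\kappa>4$, then $\theta=2\artanh\kappa^{-1/2}<\log3$ and
$\kappa\theta^2\le(2\log3)^2<5$. Let $\ell_0=\lceil1/\theta\rceil$, so that
$1\le\ell_0\theta\le2$. When $K\ge2\ell_0$, we use \eqref{compose} and
\eqref{eta2} with $\ell=\ell_0$ to get
\[
mn^2E_k\le108\,\kappa\theta^2\,\frac{e^{2\ell_0\theta}}{(\ell_0\theta)^2}\,\rho^K
\le108\cdot5\cdot14\,\rho^K\le1890\Phi_K .
\]
When $K<2\ell_0$, we take $\ell=\lfloor K/2\rfloor<1/\theta$. Then $K\le3\ell$
and $K\theta<3$, so that $\sinh(K\theta/2)\le3K\theta/4$. Hence
\[
mn^2E_k\le\frac{486\kappa}{K^2}\le\frac{2430}{(K\theta)^2}\le1367\Phi_K .
\]
This proves the upper bound.
\end{proof}

The estimates of $\Phi_K$ in \eqref{phi} and in Steps 2 and 5 also give
\eqref{regimes}. Bounding a vertex spectral measure through the energy of a
function in a spectral subspace, as in Step 3, follows the approach of Lyons and
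Oveis Gharan \cite{LO} for graph Laplacians. The product in Step 4 is modelled
on two-level methods with polynomial smoothing; see \cite{KVZ}. What is
particular to $\cL$ is the estimate \eqref{spectral}, together with the matrices
of Step 1 that match the resulting bound at every degree.

\section{Bounds on the error of rational formulas}
The matrices in $\cL$ with a given diagonal form a convex set. On such a set we
may therefore assume that all denominators of a rational formula are positive.
Both lower bounds below use this to reduce the problem to the signs of a
polynomial. Let $\tau=(M-m)/(M+m)$, and recall that $K=k+1$.

\begin{theorem}\label{rat}
There is a constant $c(\kappa)$, depending only on $\kappa$, such that for
$k\ge0$ and $n\ge8K$,
\[
\frac{\tau^2}{9KMn^2}\Big(\frac{\tau}{100\sqrt K}\Big)^K\le R_k\le
\frac1{mn^2}\Big(\frac{c(\kappa)}{\sqrt K}\Big)^K .
\]
\end{theorem}

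\begin{proof}
For the lower bound we construct a segment in $\cL$ along which one element of
$T^{-1}$ oscillates, and apply de la Vall\'ee Poussin's alternation argument.

\medskip\noindent\emph{Step 1: removing the constraint on the row sums.}
Let $Y$ be a symmetric matrix of order at most $n/2$, with zero diagonal and
$\|Y\|\le1$. Put $\mu=(M+m)/2$, $\epsilon=2\tau/(n-2)$ and
\[
T=\mu(Q+\tau Z),\qquad Z=\begin{pmatrix}Y&-Y&0\\-Y&Y&0\\0&0&0\end{pmatrix}.
\]
The rows of $Z$ sum to zero, so $T\in\cL$ and $D=\mu(n-1)I$. On the vectors
$(v,-v,0)$, the matrix $T$ acts as $\mu(n-2)(I+\epsilon Y)$; in particular,
$I+\epsilon Y$ is positive definite. On their orthogonal complement $T$ acts as
$\mu Q$. Hence
\begin{equation}\label{double}
(T^{-1})_{1,2}=c_0+\frac{[(I+\epsilon Y)^{-1}]_{1,2}}{2\mu(n-2)},
\end{equation}
where $c_0$ does not depend on the elements of $Y$.

\medskip\noindent\emph{Step 2: the oscillating element.}
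Let $L$ be the least power of two with $2L\ge K+1$, so that $1\le L\le K$. Let
$u=\lfloor(n-4)/(4L)\rfloor$. Since $n\ge8L$, we have $u\ge1$,
$u\ge n/(12L)$ and $2+2Lu\le n/2$. Let $A$ be obtained from a Hadamard matrix of
order $L$ by multiplying its $j$th column by $(2j-1)/(2L)$, and let
\[
H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.
\]
Then $\|H\|\le1$, and the eigenvalues of $H$ are $\pm(2j-1)/(2\sqrt L)$,
$j=1,\dots,L$. Choose $K+1$ consecutive eigenvalues $\sigma_0<\dots<\sigma_K$ of
$\epsilon uH$, with orthonormal eigenvectors $v_0,\dots,v_K$. They satisfy
$0<|\sigma_r|\le1/2$ and have the common spacing
$h=\epsilon u/\sqrt L\ge\tau/(6K^{3/2})$. In partial fractions,
\[
\frac{C_K(s)}{\prod_{r=0}^K(1+\sigma_rs)}=\sum_{r=0}^K\frac{w_r}{1+\sigma_rs},
\qquad
w_r=\frac{\sigma_r^KC_K(-1/\sigma_r)}{\prod_{j\ne r}(\sigma_r-\sigma_j)} .
\]
Since $|C_K(x)|\le(2|x|)^K$ for $|x|\ge1$,
\begin{equation}\label{W}
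W:=\sum_{r=0}^K|w_r|\le\sum_{r=0}^K\frac{2^K}{h^Kr!(K-r)!}=\frac{4^K}{h^KK!}
\le\Big(\frac{24e\sqrt K}{\tau}\Big)^K .
\end{equation}
The vectors $\xi_0=\sum_r\sqrt{|w_r|/W}\,v_r$ and
$\zeta_0=\sum_r\operatorname{sgn}(w_r)\sqrt{|w_r|/W}\,v_r$ have length $1$, so
their elements lie in $[-1,1]$. Form $\xi$ and $\zeta$ by repeating each element
of $\xi_0$ and $\zeta_0$ $u$ times. For $s\in[-1,1]$, take in Step 1
\[
Y=\begin{pmatrix}0&0&\xi^\top\\0&0&\zeta^\top\\
\xi&\zeta&sH\otimes J_u\end{pmatrix},
\]
where $J_u$ is the $u\times u$ matrix of ones. Let $\Sigma$ be the $2\times2$
Schur complement of the last block in $I+\epsilon Y$. Then
$0\prec\Sigma\preceq I$, so $0<\det\Sigma\le1$, and
\[
[(I+\epsilon Y)^{-1}]_{1,2}
=\frac{\epsilon^2\xi^\top(I+\epsilon sH\otimes J_u)^{-1}\zeta}{\det\Sigma}
=\frac{\epsilon^2u}{W\det\Sigma}\cdot\frac{C_K(s)}{\prod_r(1+\sigma_rs)} .
\]
By \eqref{double} and \eqref{W}, the function $(T^{-1})_{1,2}-c_0$ alternates in
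sign at the $K+1$ points $s=\cos(j\pi/K)$, $j=0,\dots,K$. Its absolute value
there is at least
\[
\delta:=\frac{\epsilon^2u}{2\mu(n-2)W}\Big(\frac23\Big)^{K+1}
\ge\frac{\tau^2}{9KMn^2}\Big(\frac{\tau}{36e\sqrt K}\Big)^K .
\]
Suppose that a rational formula of degree $k$ has error less than $\delta$. The
diagonal of $T$ is fixed and $T$ is affine in $s$. So the $(1,2)$ element of the
formula is $p(s)/q(s)$, with degrees at most $k$ and $q>0$ on $[-1,1]$. Then
$p-c_0q$ changes sign $k+1$ times, which is impossible. As $36e<100$, the lower
bound follows.

\medskip\noindent\emph{Step 3: the upper bound.}
We truncate Fredholm's series and use his estimate of its terms \cite{Fredholm}.
Let $X$ be as in \eqref{X}, and put $\Delta=\det(I+X)=\det T/\det T_0>0$ and
$P=\Delta(I+X)^{-1}X$. Then
\[
T^{-1}=(I-P/\Delta)\,T_0^{-1},\qquad
P_{i,j}=\det\begin{pmatrix}X_{i,j}&X_{i,\cdot}\\X_{\cdot,j}&I+X\end{pmatrix}.
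\]
Write $\Delta=1+\sum_{r\ge1}\Delta_r$ and $P=\sum_{r\ge1}P_r$, where $\Delta_r$
and $P_r$ are homogeneous of degree $r$ in $X$. Here $\Delta_r$ is a sum of
$\binom nr$ determinants of order $r$ formed from elements of $X$, and each
element of $P_r$ is a sum of $\binom n{r-1}$ such determinants. With
$b=3(\kappa-1)$, Hadamard's inequality bounds each determinant by
$r^{r/2}(b/n)^r$. Therefore
\[
|\Delta_r|\le\beta_r,\qquad\|P_r\|\le r\beta_r/n,\qquad
\beta_r:=(eb/\sqrt r)^r .
\]
Let $\Omega=1+\sum_{r\ge1}r\beta_r$, which is finite and depends only on
$\kappa$. Then $\|P\|\le\Omega/n$ and $\Delta\le\Omega$. Interchanging $T$ and
$T_0$ gives $\Delta\ge1/\Omega$. If $\sqrt K\ge4eb$, then
\[
\omega_K:=\sum_{r\ge K}r\beta_r\le\sum_{r\ge K}(2eb/\sqrt K)^r
\le2(2eb/\sqrt K)^K .
\]
Thus there is $K_0(\kappa)$ such that this bound and $\omega_K\le1/(2\Omega)$
hold for $K\ge K_0(\kappa)$. For such $K$, let $\hat\Delta$ and $\hat P$ consist
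of the terms of degree at most $k$. Then $\hat\Delta\ge1/(2\Omega)$ on $\cL$, and
\[
\Big\|\frac P\Delta-\frac{\hat P}{\hat\Delta}\Big\|
\le\frac{\|P-\hat P\|}{\hat\Delta}
+\frac{\|P\|\,|\Delta-\hat\Delta|}{\Delta\hat\Delta}
\le\frac{4\Omega^3\omega_K}{n}.
\]
By \eqref{hlw}, the rational formula $(I-\hat P/\hat\Delta)T_0^{-1}$ has error at
most $12\Omega^3\omega_K/(mn^2)$. For $K<K_0(\kappa)$ we use $T_0^{-1}$ and
\eqref{X}. A large enough $c(\kappa)$ covers both cases.
\end{proof}

\begin{corollary}\label{degree}
Fix $0<m<M$ and $\gamma>0$, and let $n\to\infty$. The least $k$ with
$E_k\le n^{-2-\gamma}$ and the least $k$ with $R_k\le n^{-2-\gamma}$ are,
respectively,
\[
\frac{\gamma\log n}{\log(1/\rho)}+O(1)\qquad\mbox{and}\qquad
(2\gamma+o(1))\frac{\log n}{\log\log n}.
\]
\end{corollary}

\begin{proof}
Uniformly for $K\le n/8$, Theorems \ref{poly} and \ref{rat} give
$\log(n^2E_k)=-K\theta+O(1)$ and $\log(n^2R_k)=-\frac12K\log K+O(K)$. Compare
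these with $-\gamma\log n$.
\end{proof}

Theorem \ref{rat} is intended for fixed $\kappa$. The next theorem shows that,
at a fixed degree and for large $\kappa\le n$, division does not remove the
factor $M/m^2$ either. Its proof encodes a parity along a doubled path. This
device is known from quantum query lower bounds \cite{BACS}; see \cite{Sparse}
for a recent use of signs along a path for sparse positive definite systems. The
final step is the parity argument of Minsky and Papert \cite{MP}.

\begin{theorem}\label{parity}
If $8(k+2)^3\le\kappa-1\le n$, then
\[
R_k\ge\frac{M-m}{16(k+2)^3m^2n^2}.
\]
\end{theorem}

\begin{proof}
Let $L=k+2$, $a=(n-2)m$, $w=M-m$ and $u=\lceil2aL^2/w\rceil$. Since
$\kappa-1\le n$, we have $2aL^2/w\ge1$ and hence $u\le4aL^2/w$. Since
$\kappa-1\ge8L^3$, we have $2uL\le n$. Choose disjoint sets $U_r^\sigma$ of $u$
indices each, for $1\le r\le L$ and $\sigma=\pm1$. For $s\in\{-1,1\}^{L-1}$,
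define $T(s)\in\cL$ by giving the value $M$ to all pairs between $U_r^\sigma$ and
$U_{r+1}^{\sigma s_r}$, and the value $m$ to all other pairs. Each element is an
affine function of $s$, and the diagonal does not depend on $s$.

First let $T=T(1,\dots,1)$. By symmetry, the elements of $T^{-1}$ between
$U_1^\sigma$ and $U_L^{\sigma'}$ equal $c_1+\sigma\sigma'\delta$ for some $c_1$
and $\delta$. On the vectors $\psi_r=(-1)^r(\one_{U_r^{+}}-\one_{U_r^{-}})$, the
matrix $T$ acts as $aI+uw\Pi$, where $\Pi$ is the Laplacian of the path on $L$
vertices. Let $g$ be the first column of $(aI+uw\Pi)^{-1}$, which is nonnegative
because $aI+uw\Pi$ is a nonsingular $M$-matrix. Summing the equations for $g$
gives
\[
a\sum_jg_j=1,\qquad uw(g_r-g_{r+1})=a\sum_{j>r}g_j\in[0,1].
\]
Thus $g_L\ge1/(aL)-L/(uw)\ge1/(2aL)$. Since
$4u^2|\delta|=|\psi_L^\top T^{-1}\psi_1|=2ug_L$, we obtain
$|\delta|\ge w/(16a^2L^3)$.

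A general $T(s)$ is obtained from this $T$ by interchanging $U_r^+$ and $U_r^-$
whenever $s_1\cdots s_{r-1}=-1$. So for fixed $i\in U_1^+$ and $j\in U_L^+$,
\[
(T(s)^{-1})_{i,j}=c_1+\delta\,s_1\cdots s_{k+1}.
\]
Suppose that a rational formula of degree $k$ has error less than $|\delta|$, and
let $p/q$ be its $(i,j)$ element, with $q>0$. Then
$\delta\,s_1\cdots s_{k+1}(p-c_1q)>0$ for every $s$. But these numbers sum to
zero, because every monomial of $p-c_1q$ omits one of the $k+1$ variables. This
contradiction shows that $R_k\ge|\delta|$.
\end{proof}

\section{Discussion}
The example offered in \cite{YX} for the optimality of the order $1/n^2$ is
balanced only when $M=m$, and it concerns the single matrix $S$. Theorems
\ref{poly} and \ref{rat} confirm the conclusion for every fixed $m<M$ and every
polynomial or rational formula of bounded degree. By Theorem \ref{poly}, the
bound $\|T^{-1}-S\|\le6M/(m^2n^2)$ that follows from \eqref{hlw} is, for
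$4\le\kappa\le n$, within an absolute factor of the best that any function of the
diagonal can achieve.

The results also limit iterative refinement. A scheme that starts from $T$ and
from matrices determined by $D$, and uses linear combinations and $r$ matrix
products, gives a polynomial formula of degree $2^r$. By Corollary \ref{degree},
for fixed $m,M$ and $\gamma$ it needs $\log_2\log n-O(1)$ products to reach the
error $n^{-2-\gamma}$. Simply iterating the recursion of \cite{YX} does not
attain Theorem \ref{poly}. Indeed, with $V=I-TS$, the error of
$S(I+V+\dots+V^k)$ is $T^{-1}V^{k+1}$. The vector $d=(t_{i,i})$ satisfies $Sd=0$,
so $T^{-1}V^{k+1}d=T^{-1}d=(1/2,\dots,1/2)^\top$, and the error is at least
$1/(2t_{..})$ for every $k$.

Our lower bounds are for the whole class $\cL$. The Fisher information matrices
of the $\beta$-model, which motivated \cite{YX}, form an $n$-parameter subfamily,
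and a formula designed for that subfamily may do better.

Finally, we have not determined $R_k$ uniformly in $\kappa$. In the range
$8(k+2)^3\le\kappa-1\le n$, Theorems \ref{poly} and \ref{parity} place
$m^2n^2R_k/M$ between constant multiples of $(k+1)^{-3}$ and $(k+1)^{-2}$. The
true exponent in this range remains open.

\end{document}
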